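\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}

\title{Irreducible Families of Anti-commuting and $q$-Commuting Solutions
($q\ne0,1$) of the Yang-Baxter-like Matrix Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

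\begin{abstract}
Let $A$ be any complex square matrix and let $q\neq0,1$. We parametrize all
solutions of $AXA=XAX$ that satisfy $XA=qAX$, classify the irreducible components
of the variety they form, and compute the dimension of each component from the
Jordan form of $A$. For $q=-1$ this solves the nilpotent problem to which
Abdalrahman, Zhu, Ding and Huang reduced the search for anti-commuting solutions.
\end{abstract}

\section{Introduction}

For a given $n\times n$ complex matrix $A$, the quadratic equation
\begin{equation}\label{yb}
AXA=XAX
\end{equation}
is known as the \emph{Yang-Baxter-like matrix equation}, after the equation of Yang
and Baxter in statistical mechanics. Its solution set is not known for general $A$,
and most work restricts either $A$ or the relation between $A$ and $X$.

The commuting solutions have been studied the most. Ding and Rhee \cite{dr}
constructed some of them from spectral projections, and nilpotent and general $A$
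are treated in \cite{ddh,dd,swj}. For non-commuting solutions, Djordjevi\'c,
Din\v ci\'c and Djuri\'c \cite{ddd} recently gave a method for matrices with
$A^p=cA^2$, where $p>2$ and $c\ne0$. The nilpotent Jordan blocks of such matrices
have size at most two.

The closest work to ours is that of Abdalrahman, Zhu, Ding and Huang \cite{azdh} on
solutions with $XA=-AX$. Their main result, Theorem 3.9, says that these are the
anti-commuting solutions for the nilpotent part of $A$, bordered by zeros. It leaves
a system of quadratic equations, which they examine for a single Jordan block and for
one example with two blocks. The components of the varieties of all anti-commuting
and $q$-commuting pairs were found in \cite{cw,cl}, but there $A$ varies and
(\ref{yb}) is not imposed.

Here we solve the remaining system for every Jordan form, and for all the sets
\[ \mathcal S_q(A)=\{X: AXA=XAX,\ XA=qAX\},\qquad q\in\C\setminus\{0,1\}. \]
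Theorem \ref{param} writes $\mathcal S_q(A)$ as a finite union of explicit families
whose parameters satisfy no equations. The main result, Theorem \ref{main}, decides
which families give irreducible components and finds their dimensions. The answer
does not depend on $q$, and it depends on $A$ only through $\nu_1,\dots,\nu_5$, where
$\nu_i=\dim\ker A^i-\dim\ker A^{i-1}$. One class of components is described by
inequalities between multiplicities. Two further classes involve an arithmetic
condition. As a consequence,
\begin{equation}\label{dim}
\dim\mathcal S_q(A)=\nu_1^2+\left\lfloor
\frac{\nu_2^2+\nu_3^2+\nu_4^2-\max\{0,2\nu_5-\nu_2\}^2}{2}\right\rfloor .
\end{equation}

Our approach is to restrict $X$ to the range of $A$ and then to fix the range of the
restriction, which makes the equation linear. The subspaces that occur are invariant
and are annihilated by $A^2$. The classification of such subspaces goes back to Beers,
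Hunter and Walker \cite{bhw}, and their orbits and degenerations were described by
Kosakowska and Schmidmeier \cite{ks}, from whom we take the notion of a crossing.
We recognize the first class of components by sums of ranks being maximal, an idea
used by Schr\"oer \cite{sch} for mutually annihilating matrices. The other two
classes are handled by the Kronecker form of a pencil.

Section 2 contains the reduction and the rank computations. Section 3 gives the
solutions and the components. Examples follow in Section 4 and conclusions in
Section 5.

\section{Preliminary Results}

Throughout, $q\neq0,1$. A \emph{module} is a finite-dimensional complex vector space
with a nilpotent operator $t$. It is a direct sum of Jordan chains
$x,tx,\dots,t^{i-1}x$. A linear map $H$ between modules is \emph{$q$-linear} if
$Ht=qtH$. Such a map is determined by its values on the generators of the chains, and
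the generator of a chain of length $i$ may be sent to any vector of $\ker t^i$.

For $q=-1$, the equivalence in the first lemma is \cite[Lemma 3.1]{azdh}.

\begin{lemma}\label{cube}
Let $XA=qAX$. Then $X$ solves (\ref{yb}) if and only if $X^2A=XA^2$, and in that
case $XA^3=A^3X=0$.
\end{lemma}

\begin{proof}
We have $qAXA=XA^2$ and $qXAX=X^2A$. If these agree, then
$XA^3=X^2A^2=q^2AX^2A=q^2AXA^2=qXA^3$. Hence $q^3A^3X=XA^3=0$.
\end{proof}

Put $m_i=\nu_{i+1}-\nu_{i+2}$ for $i=1,2,3$, and $m_4=\nu_5$. Let $N$ be the module
with $m_i$ chains of length $i$ for $1\le i\le4$, let $G$ be the group of invertible
operators on $N$ commuting with $t$, and let
\[ \Y=\{Y:N\to N \text{ linear}:\ Y^2=Yt=qtY\}. \]
The computation of Lemma \ref{cube} shows that $Yt^2=t^2Y=0$ for $Y\in\Y$.

\begin{proposition}\label{red}
$\mathcal S_q(A)$ is linearly isomorphic to $\C^{\nu_1^2}\times\Y$.
\end{proposition}

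\begin{proof}
By Lemma \ref{cube}, a solution vanishes on the invertible part of $A$ and maps into
the nilpotent part. So assume that $A$ is nilpotent, and put $t=A$. A $q$-linear $X$
is a solution exactly when its restriction $Y$ to the range of $A$ satisfies $Y^2=Yt$.
To extend a $q$-linear $Y$ to $X$, we choose, for the generator $z$ of each Jordan
chain of $A$, a vector $Xz$ with $qAXz=YAz$. If the chain has length $i$, then
$A^iXz=0$ automatically. Each of the $\nu_1$ vectors $Xz$ thus ranges over a coset of
$\ker A$, which gives the factor $\C^{\nu_1^2}$.

Let $x$ generate a chain of length $i>4$ in the range of $A$. Since $Yt^2=t^2Y=0$, the
rows and columns of $Y$ indexed by $t^2x,\dots,t^{i-3}x$ vanish. After they are
deleted, the equations are those for a chain of length $4$.
\end{proof}

From now on we work with $\Y$, and we write
\[ K=\ker t^2,\quad \Sigma=\ker t\cap t^2N,\quad k=\dim\Sigma=\nu_4,\quad
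\ell=\dim K/\Sigma,\quad Z=Y-qt. \]
A \emph{frame} is a submodule $U\subseteq K$ with $U\cap t^2N=\Sigma$. For a frame $U$
put $Q=N/U$, $U_0=U\cap\ker t$, and
\[ \Y(U)=\{Y \text{ $q$-linear}:\ YN\subseteq U,\ Y|_U=qt|_U\}. \]
This set is defined by linear equations, and it lies in $\Y$ because its elements
satisfy $ZY=0$.

\begin{lemma}\label{frame}
Let $Y\in\Y$. Then $U_Y:=YN+\Sigma$ and $K\cap\ker Z$ are submodules, and the first
lies in the second. Every submodule $U$ between them is a frame with $Y\in\Y(U)$.
\end{lemma}

\begin{proof}
We have $tYN=YtN$, and $Ztu=qtZu$ for $u\in K$, so both spaces are submodules. The
inclusion follows from $ZY=t^2Y=0$ and $Y\Sigma=t\Sigma=0$. On $U\cap t^2N$ we have
$qt=Y=0$, so this space is $\Sigma$.
\end{proof}

We use the following classification; see \cite{bhw} and, for operators,
\cite[Section 2.5]{ks}. A pair consisting of a module and a submodule annihilated by
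$t^2$ is a direct sum of indecomposable pairs, with unique multiplicities. An
indecomposable pair is either one chain with a submodule of dimension at most $2$, or
two chains with generators $x,y$ and lengths $i\ge j+2$ and $j\geq1$, with the
submodule generated by $t^{i-2}x+t^{j-1}y$.

The condition $U\cap t^2N=\Sigma$ leaves the eleven pairs below, in which $v$
generates the submodule. The last column gives a solution in $\Y(U)$ for each pair.
\[
\begin{array}{l|c|c|l|l}
\text{pair}&\text{lengths}&v&\text{generators of $Q$ (length)}&\text{solution}\\ \hline
\sA_i\ (i=1,2)&i&0&x\ (i)&0\\
\sB_i\ (1\le i\le4)&i&t^{i-1}x&x\ (i-1)&0\\
\sC_2&2&x&\text{none}&x\mapsto qtx\\
\sC_3&3&tx&x\ (1)&x\mapsto v\\
\sS_i\ (i=3,4)&i,\,1&t^{i-2}x+y&x\ (i-1)&x\mapsto0,\ y\mapsto qtv\\
\sT&4,\,2&t^2x+ty&x\ (3),\ tx+y\ (1)&x\mapsto0,\ y\mapsto v
\end{array}
\]
The \emph{type} $\tau$ of a frame is the list of multiplicities $a_i,b_i,c_i,s_i,w$ of
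$\sA_i,\sB_i,\sC_i,\sS_i,\sT$. Thus the $G$-orbits of frames correspond to the
nonnegative integer solutions of
\begin{equation}\label{types}
\begin{aligned}
m_1&=a_1+b_1+s_3+s_4,&\qquad m_2&=a_2+b_2+c_2+w,\\
m_3&=b_3+c_3+s_3,& m_4&=b_4+s_4+w.
\end{aligned}
\end{equation}
Let $U_\tau$ and $Y_\tau$ be the direct sums of the submodules and of the solutions in
the table. Then $\Y(U_\tau)$ consists of the maps $Y_\tau+H$, where $H:Q\to U_\tau$ is
$q$-linear. To each type we attach the numbers
\begin{equation}\label{numbers}
\begin{gathered}
b=b_3+b_4,\quad s=s_3+s_4,\quad g=c_3+w,\quad e=a_1-b_1,\quad f=a_2-c_2+w,\\
\delta_1=e+f,\qquad \delta_2=f+b-g,\qquad \chi=b_2s+b_3(s_4+w)+s_3w.
\end{gathered}
\end{equation}
We call $\tau$ \emph{noncrossing} if $\chi=0$, and \emph{admissible} if $f\ge-b$ and
$e+f\ge-b$. The table gives
\begin{align*}
\beta&:=\dim tU=c_2+g+s,& \alpha&:=\dim U/tU=b_1+b_2+b+\beta,\\
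\gamma_2&:=\dim tQ/t^2Q=a_2+b+s+w,& \gamma_1&:=\dim Q/tQ=a_1+b_2+g+\gamma_2,\\
d&:=\dim U/\Sigma=b_1+b_2+c_2+\beta,& k&=b+g+s.
\end{align*}
It also gives $\dim t^2Q=m_4$, $\dim t(U\cap tN)=g$, and
\begin{equation}\label{sum}
\delta_1=\gamma_1-\alpha,\qquad\delta_2=\gamma_2-\beta,\qquad\delta_1+\delta_2=\ell-2d.
\end{equation}

The orbit dimension in the next lemma is a case of \cite[Theorem 1.3]{ks}. We include
a direct computation.

\begin{lemma}\label{orbit}
For a frame $U$ of type $\tau$,
\[ \dim GU+\dim\Y(U)=\tfrac12(\nu_2^2+\nu_3^2+\nu_4^2-\delta_1^2-\delta_2^2)-\chi. \]
\end{lemma}

\begin{proof}
The tangent space of $GU$ is the image of the algebra $\End N$ of module endomorphisms
in $\Hom(U,Q)$. It is the direct sum, over the summands, of the spaces
$((\End N)v+U)/U$. With $p=a_2+s+w$, those that can be nonzero are as follows.
\[
\begin{array}{c|c|c}
\text{pair}&(\End N)v&\text{dimension modulo }U\\ \hline
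\sB_1&\ker t&a_1+p\\
\sB_2&tK&p-s\\
\sC_2&K&a_1+b_2+b+2p-s\\
\sC_3&K\cap tN&b+p\\
\sS_3&(K\cap tN)+\ker t&a_1+b+p\\
\sS_4&t^2N+\ker t&a_1+b_4+p\\
\sT&t^2N+tK&b_4+p-s_3
\end{array}
\]
Therefore
\[ \dim GU+\chi=b_1(a_1+p)+b_2p+c_2(a_1+b_2+b+2p-s)+g(b+p)+s(a_1+b+p). \]
The right side equals
$\frac12(\nu_2^2+\nu_3^2+\nu_4^2-\alpha^2-\beta^2-\gamma_1^2-\gamma_2^2)$, as is seen by
substituting $\nu_4=b+g+s$, $\nu_3=b_2+c_2+b+g+p$ and $\nu_2=\nu_3+a_1+b_1+s$. Now add
$\dim\Y(U)=\alpha\gamma_1+\beta\gamma_2$.
\end{proof}

We distinguish components by the following $G$-invariant functions of $Y$:
\begin{gather*}
\rho_1=\rk(Y:N\to N/\Sigma),\qquad \rho_2=\rk Z|_K,\\
\rho_3=\rk Y|_K,\qquad \rho_4=\rk(Y-t:N\to N/t^2N),\\
\kappa_i=\rk(Yt^{i-1}:\ker t^i\to N/t^iN)\quad(i=1,2),\qquad
\eta=\rk Y|_{\ker t}-\rk(Y:N\to N/tN).
\end{gather*}
The dual module of $N$ is isomorphic to $N$, and $Y\mapsto Y^*=q^{-1}Y^T$ identifies
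$\Y$ with the corresponding variety for $q^{-1}$. We call this map \emph{duality}. It
preserves $\kappa_1,\kappa_2$, changes the sign of $\eta$, and interchanges
$(\rho_1,\rho_2)$ with $(\rho_3,\rho_4)$. For the last assertion, note that
$Y^*-q^{-1}t^T=q^{-1}(Y-t)^T$, that $\rho_1(Y^*)=\rk Y|_{K+tN}$, and that
$YtN=Y^2N\subseteq YK$.

\begin{lemma}\label{ranks}
Let $U$ be a frame of type $\tau$, and let $Y$ be generic in $\Y(U)$.
\begin{enumerate}
\item[(i)] $\rho_1\le d$, with equality if and only if $\tau$ is admissible.
\item[(ii)] $\rho_2\le\ell-d$, with equality if and only if $f\le g$ and $e+f\le g$. If
$f>g$, there is $u\in K\cap tN$ with $u\notin U$, $tu\in U$ and $Zu=0$.
\item[(iii)] $\rho_3\le d+\delta_1$, with equality if $e\le b$ and $e+f\le g$. If $e>b$,
the inequality is strict and $K\cap\ker Y\not\subseteq U+tN$.
\item[(iv)] $\rho_4\le d+\delta_2$, with equality if and only if $-e\le g$.
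\item[(v)] $\kappa_1=\min\{a_1,b_1\}$ and $\kappa_2=\min\{a_2,c_2\}$.
\end{enumerate}
In particular, $\rho_1+\rho_2\le\ell$ and $\rho_3+\rho_4\le\ell$ on all of $\Y$.
\end{lemma}

\begin{proof}
Write $Y=Y_\tau+H$. Call the generators of $Q$ of length one \emph{short}; they come
from $\sA_1,\sB_2,\sC_3,\sT$. The map $H$ sends them to arbitrary vectors of $U_0$, and
it sends the other $\gamma_2$ generators to arbitrary vectors of $U$. The nonzero
vectors $v$ form a basis of $U/tU$, and those of the $\sB_i$ span $U_0/tU$. Also
$Y(U+tN)=YU=tU$. We use the fact that a generic $m\times n$ matrix with a prescribed
$m'\times n'$ zero block has rank $\min\{m,n,m+n-m'-n'\}$.

(i) Equality means that $Y$ maps $Q/tQ$ onto $U/(tU+\Sigma)$. The entries of this map
are free, except where a short column meets a row from $\sC_i,\sS_i,\sT$. There we find
a $g\times g$ identity block, from $\sC_3$ and $\sT$, and zeros. Eliminating the
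identity block leaves a generic $(b_1+b_2+c_2+s)\times(a_1+b_2+\gamma_2)$ matrix with a
$(c_2+s)\times(a_1+b_2)$ zero block. It is onto if and only if $c_2+s\le\gamma_2$ and
$b_1+c_2+s\le a_1+\gamma_2$. This is admissibility.

(ii) Equality means $K\cap\ker Z=U$. Since $K\cap\ker Z$ is a submodule, this holds if
and only if $Z:\{u\in K:tu\in U\}/U\to U_0$ is injective. A basis of the source and its
images are as follows.
\begin{itemize}
\item The vectors $x$ from $\sA_1,\sB_2$ go to arbitrary vectors of $U_0$.
\item The vectors $tx$ from $\sA_2,\sS_3$ go to arbitrary vectors of $tU$.
\item The vectors $t^{i-2}x$ from $\sB_i$, $i=3,4$, go to $-qv$ modulo $tU$.
\item The vectors $t^2x$ from $\sS_4,\sT$ go to $-qtv$.
\end{itemize}
Eliminating the last two groups leaves a generic
$(b_1+b_2+c_2+c_3+s_3)\times(a_1+b_2+a_2+s_3)$ matrix with a $(b_1+b_2)\times(a_2+s_3)$
zero block. It is injective if and only if $a_2\le c_2+c_3$ and
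$a_1+a_2\le b_1+c_2+c_3$, which are the stated inequalities. If $f>g$, the second and
fourth groups contain $a_2+s+w>\beta$ vectors of $tN$ mapped into $tU$, and this gives
$u$.

(iii) We have $\rho_3=\beta+\rk\bar Y$, where $\bar Y:K/(K\cap(U+tN))\to U/tU$ is induced
by $Y$. The source has the basis $x$ (from $\sA_1,\sA_2,\sB_2$) and $y$ (from $\sT$), and
$\beta+a_1+a_2+b_2+w=d+\delta_1$. The columns from $\sA_1,\sB_2$ are free in $U_0/tU$,
those from $\sA_2$ are free, and each column from $\sT$ equals its own $v$ modulo $U_0$.
So $\bar Y$ is injective if and only if $a_1+b_2\le b_1+b_2+b$ and there are no more
columns than rows. These conditions read $e\le b$ and $e+f\le b+g+s$. Since $YU=tU$,
a nonzero vector of $\ker\bar Y$ lifts to $K\cap\ker Y$.

(iv) The map $Y-t:N\to Q/t^2Q$ has rank $\gamma_2$, and its kernel is spanned by $U+tN$
and the short generators. Modulo $t^2N$, the map $Y-t$ sends $U+tN$ onto $tU$, because
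$q\ne1$. It sends the short generators to arbitrary vectors of $U_0$. Hence
$\rho_4=\gamma_2+c_2+\min\{a_1+b_2+g,\,b_1+b_2\}$, while
$d+\delta_2=\gamma_2+c_2+b_1+b_2$.

(v) The only nonzero block of the first map is a free block from $\sA_1$ to $\sB_1$.
That of the second is a free block from $\sA_2$ to $\sC_2$.
\end{proof}

Finally, a \emph{pencil} $(V,W;\phi,\psi)$ is a pair of linear maps $V\to W$. A morphism
of pencils is a pair of linear maps that intertwines both $\phi$ and $\psi$. Let $L_u$ be
the pencil $\C^{u+1}\to\C^u$ whose maps delete the first and the last coordinate. We need
three standard facts from Kronecker's theory \cite{de,gant}.
\begin{enumerate}
\item[(P1)] $\End L_u=\C$, and $\Hom(L_u,L_{u'})=0$ for $u<u'$.
\item[(P2)] An invertible linear recombination of the two maps of $L_u$ gives a pencil
isomorphic to $L_u$.
\item[(P3)] A generic pencil with $\dim V=j+r$ and $\dim W=j$, where $r\geq1$, is a direct
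sum of $r$ blocks $L_u$ with $u\in\{\lfloor j/r\rfloor,\lceil j/r\rceil\}$.
\end{enumerate}

\section{$q$-Commuting Solutions of the Yang-Baxter-like Matrix Equation}

We begin with the list of all solutions. The proof of Proposition \ref{red} converts it
into the list of all $X\in\mathcal S_q(A)$. Let $\Y_\tau$ be the set of $Y\in\Y$ for which
$U_Y$ has type $\tau$.

\begin{theorem}\label{param}
Let $q\ne0,1$. The elements of $\Y$ are exactly the maps
\[ R(Y_\tau+H)R^{-1}, \]
where $\tau$ is admissible, $R\in G$, and $H:N/U_\tau\to U_\tau$ is an arbitrary $q$-linear
map. The set $\Y_\tau$ is nonempty if and only if $\tau$ is admissible. It is then
constructible and irreducible, and
\begin{equation}\label{stratum}
\dim\Y_\tau=\tfrac12(\nu_2^2+\nu_3^2+\nu_4^2-\delta_1^2-\delta_2^2)-\chi.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{frame}, the sets $\Y_\tau$ partition $\Y$. The map $Y\mapsto U_Y$ from
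$\Y_\tau$ to $GU_\tau$ is equivariant for the connected group $G$. Its fibre over $U_\tau$
is the open subset $\rho_1=d$ of the affine space $\Y(U_\tau)\subseteq\Y$. Now apply
Lemmas \ref{ranks}(i) and \ref{orbit}.
\end{proof}

Hence each irreducible component of $\Y$ is $\overline{\Y_\tau}$ for exactly one $\tau$,
which we call its type. A generic point of a component lies on no other component, and
each of our ranks attains there its maximum over the component. When we speak of
$\rho_i,\kappa_i,\eta$ for a component, we mean their generic values.

The deformations in the next proof are among the arc moves of \cite{ks}.

\begin{lemma}\label{cross}
If $\tau$ is admissible and $\chi>0$, then $\Y_\tau\subseteq\overline{\Y_{\tau'}}$ for a
noncrossing admissible type $\tau'$ with the same $\delta_1,\delta_2$. In particular, the
type of every component is noncrossing.
\end{lemma}

\begin{proof}
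The type contains one of the left sides of
\begin{gather*}
\sS_3\sB_2\to\sC_3\sA_2\sB_1,\qquad \sS_4\sB_2\to\sT\sB_1,\\
\sS_4\sB_3\to\sS_3\sB_4,\qquad \sT\sB_3\to\sC_3\sA_2\sB_4,\qquad \sT\sS_3\to\sC_3\sA_2\sS_4,
\end{gather*}
where juxtaposition means direct sum. In the first line, add $\varepsilon y$ to the vector
$v$ of $\sB_2$. In the second line, add $\varepsilon tx$ to the vector $v$ of $\sS_4$ or
$\sT$, where $x$ generates the chain of length $3$. This gives a continuous family of
frames $U_\varepsilon$, and for $\varepsilon\ne0$ the left side is replaced by the right
side.

The Jordan types of $U_\varepsilon$ and $N/U_\varepsilon$ are constant. Hence so are
$\delta_1,\delta_2$ and the dimension of the nonempty affine space $\Y(U_\varepsilon)$.
Every solution $Y$ whose frame $U_Y$ is the undeformed one is therefore a limit of
solutions $Y_\varepsilon\in\Y(U_\varepsilon)$. By semicontinuity of $\rho_1$, we have
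$U_{Y_\varepsilon}=U_\varepsilon$ for small $\varepsilon$. Thus $\Y_\tau$ lies in the closure
of another set $\Y_{\tau'}$, necessarily of larger dimension. Repeat until $\chi=0$.
\end{proof}

Three mutually exclusive kinds of admissible types will occur:
\begin{align*}
(\mathrm H)\quad&\text{each of }-e,\ f,\ e+f\text{ lies in the interval }[-b,g];\\
(\mathrm E_+)\quad&g=0,\quad f=-b,\quad e=b+h\quad\text{for some }h\ge1;\\
(\mathrm E_-)\quad&b=0,\quad e=-f,\quad f=g+h\quad\text{for some }h\ge1.
\end{align*}
The pair $(\delta_1,\delta_2)$ is $(h,0)$ in case $(\mathrm E_+)$ and $(0,h)$ in case
$(\mathrm E_-)$. In these two cases we put $\mu=m_2-2\min\{a_2,c_2\}$ and consider the
condition
\begin{equation}\label{star}
h=1,\quad\text{or}\quad[\mu-k,\mu+k]\text{ contains at least two integer multiples of }k+h.
\end{equation}

\begin{lemma}\label{hex}
The components with $\rho_1+\rho_2=\rho_3+\rho_4=\ell$ are exactly the sets
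$\overline{\Y_\tau}$ with $\tau$ noncrossing of kind $(\mathrm H)$.
\end{lemma}

\begin{proof}
By Lemma \ref{ranks} and (\ref{sum}), the two equalities hold generically on a nonempty
$\Y_\tau$ if and only if $\tau$ is of kind (H). In that case $\delta_1=\rho_3-\rho_1$ and
$\delta_2=\rho_4-\rho_1$. Let $\tau$ be noncrossing of this kind, and let $\tau'$ be the
type of a component containing $\Y_\tau$. No $\rho_i$ is smaller for $\tau'$ than for
$\tau$, and the two sums cannot exceed $\ell$. So all four ranks agree, and hence so do
$\delta_1,\delta_2$. By (\ref{stratum}), $\dim\Y_{\tau'}\le\dim\Y_\tau$, and thus
$\tau'=\tau$.
\end{proof}

\begin{lemma}\label{defect}
A component with $\rho_1+\rho_2<\ell$ either has a type of kind $(\mathrm E_+)$ or
satisfies
\begin{equation}\label{other}
f>g,\qquad e+f=-b,\qquad\rho_3+\rho_4<\ell,\qquad\eta<0.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y$ be generic and $U=U_Y$. Since $K\cap\ker Z\ne U$, there is $u\in K\cap\ker Z$ with
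$u\notin U$ and $tu\in U$. For any such $u$, the space $U'=U+\C u$ is a frame and
$Y\in\Y(U')$. So the affine space $\Y(U')$ lies in the component, where $\rho_1\le d$. By
Lemma \ref{ranks}(i), the type of $U'$ is not admissible.

Admissibility says that the two numbers
\[ \sigma_1=f+b=\gamma_2-\dim\frac{tU}{t(U\cap tN)},\qquad
\sigma_2=e+f+b=\gamma_1-\dim\frac{U}{tU+\Sigma} \]
are nonnegative. On passing to $U'$, each subtracted term grows by at most one, and
$\gamma_1+\gamma_2$ drops by one. If $u\notin U+tN$, it is $\gamma_1$ that drops. Otherwise
we may take $u\in tN$; then $\gamma_2$ drops and the first subtracted term does not grow.
Thus $\sigma_1$ drops by at most one. Also $\sigma_2$ drops by at most two, and by at most
one if $u\in tN$.

Suppose $f>g$. Then $\sigma_1\ge1$, and Lemma \ref{ranks}(ii) allows $u\in tN$. So
$\sigma_2=0$. Now $b_1-a_1=f+b>g$, and Lemma \ref{ranks}(iv) gives $\rho_3+\rho_4<\ell$.
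Since $\ker t$ lies in the span of $U+tN$ and the summands $\sA_1$,
\[ \rk Y|_{\ker t}\le a_1+\beta<b_1+c_2+s=\rk(Y:N\to N/tN). \]
This proves (\ref{other}).

Suppose $f\le g$. Then $e+f>g$ by Lemma \ref{ranks}(ii), so $\sigma_2>\sigma_1$. This forces
$\sigma_1=0$, that is, $f=-b$ and $e>b+g$. It remains to show $g=0$. By Lemma
\ref{ranks}(iii) there is $z\in K\cap\ker Y$ outside $U+tN$. If $g>0$, let $\phi:U\to N$ be
the module map that sends the vector $v$ of one summand $\sC_3$ or $\sT$ to $z$ and
vanishes on the other summands. Since $Y\phi=0$, the line $(1+\varepsilon\phi)Y$ lies in
$\Y$, and hence in the component. As $v\in tN$, for $\varepsilon\ne0$ the range of this map
modulo $tN$ is the image of $U+\C z$. This contradicts the maximality of
$\rk(Y:N\to N/tN)$.
\end{proof}

The next lemma removes two kinds of summands.

\begin{lemma}\label{split}
Let an admissible type $\tau$ be obtained from a type $\tau'$ of a smaller module by
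adding $\sA_1\sB_1$ or $\sA_2\sC_2$. Then $\tau$ is the type of a component if and only if
$\tau'$ is.
\end{lemma}

\begin{proof}
A type belongs to a component exactly when $\Y_\tau$ has an interior point in $\Y$ for the
Euclidean topology. Let $i=1$ or $2$ according to the case. Suppose $\kappa_i(Y)>0$, as
holds generically on $\Y_\tau$. Choose $u\in\ker t^i$ and a functional $\psi$ with
$\psi t^i=0$ and $\psi Yt^{i-1}u\ne0$. Let $\omega$ run through $1,Y$ if $i=1$, and through
$1,t,Y,Yt$ if $i=2$. The spaces
\[ M=\operatorname{span}\{\omega u\},\qquad N'=\bigcap_\omega\ker\psi\omega \]
are invariant under $t$ and $Y$. The matrix $(\psi\omega\omega'u)$ is block
anti-triangular. After division by $\psi Yt^{i-1}u$, its anti-diagonal blocks are $1,1$
for $i=1$, and $1,\left[\begin{smallmatrix}0&q^{-1}\\1&1\end{smallmatrix}\right],1$ for
$i=2$. It is thus invertible, and $N=M\oplus N'$. The solution $Y|_M$ has type $\sA_1\sB_1$
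or $\sA_2\sC_2$.

The same $u$ and $\psi$ serve for all nearby solutions, and the splitting varies
continuously. Projection along $M$ identifies the nearby complements with the module $N'$.
Types add over direct sums, so $Y$ is interior to $\Y_\tau$ if and only if $Y|_{N'}$ is
interior to $\Y_{\tau'}$. Every element of $\Y_{\tau'}$ arises as such a restriction.
\end{proof}

\begin{proposition}\label{plus}
A noncrossing type of kind $(\mathrm E_+)$ is the type of a component if and only if
(\ref{star}) holds.
\end{proposition}

\begin{proof}
If $h=1$, then $\ell$ is odd by (\ref{sum}), so every type has $\delta_1^2+\delta_2^2\ge1$.
Then $\Y_\tau$ has the largest possible dimension, and its closure is a component.

Let $h\ge2$. By Lemma \ref{split} we may assume $b_1=a_2=0$, without changing $h,k,\mu$.
Put $j=b_2$, $r=a_1=b+h$ and $u=\lceil j/r\rceil$. Then $c_2=b$, $k=b+s$, $\mu=b+j$ and
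$js=0$. Condition (\ref{star}) is equivalent to
\begin{equation}\label{star2}
(u+1)r\le j+2b.
\end{equation}
Indeed, for $s=0$ the interval is $[j,j+2b]$ and $k+h=r$. For $s>0$ we have $j=u=0$, and
both conditions say $h\le b$.

Let $W=tK=U_0$ and $V=K/W$, where $U=U_\tau$. Then $\dim W=j+2b+s$ and
$\dim V-\dim W=r+s$. Let $\mathcal E$ be the space of $q$-linear maps $H:N\to N$ with
$Ht^2=0$, and let $\cL=\{H\in\mathcal E:HK\subseteq W\}$. The space $\cL$ is $G$-invariant
and contains $\Y(U)$, so it contains $\overline{\Y_\tau}$.

Take a generic $Y\in\Y(U)$ and form the pencils
\[ \cK=(V,W;t,Y),\qquad\cK'=(V,W;qt,qt-Y). \]
Let $\pi:\cK\to\cK_1$ be the quotient by the subpencil with spaces
\[ V_0=(U+(K\cap tN))/W,\qquad W_0=tU+\Sigma. \]
The spaces of $\cK_1$ come from the summands $\sA_1,\sB_2$ and have dimensions $j+r$ and
$j$. Its first map is onto and its second map is arbitrary. So (P3) applies, and $\cK_1$
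is a sum of blocks $L_{u'}$ with $u'\le u$.

Let $P$ be the span of the generators of the $k$ chains of $N$ of length at least $3$. We
have $N=P+K+tN$, so every solution $Y'\in\cL$ satisfies
\begin{equation}\label{inL}
U_{Y'}\subseteq W+Y'P.
\end{equation}
Since $\dim U/W=\beta=k$, it follows that $U=W\oplus YP$.

\medskip\noindent\emph{Case 1: (\ref{star2}) holds.}
We first show that $\Hom(L_{u'},\cK)=0$ for all $u'\le u$. This is an open condition, so
one example in $\Y(U)$ suffices. Let $H$ vanish on all generators of $Q$ except those from
$\sA_1,\sB_2$. Each summand $\sS_i$ gives a subpencil $L_1$. List the other $j+2b$ basis
vectors of $W$ in this order: those from $\sC_2$, those from $\sB_3,\sB_4$, those from
$\sB_2$. Deal them cyclically into $r$ groups. Since $b<r$, each group has at most one
vector of each of the first two sorts. By (\ref{star2}), each group has more than $u$
vectors.

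On the corresponding basis vectors of $V$ we have $Y=qt$ for the first sort and $Y=0$ for
the second. On the third sort choose $Y=\lambda t$, with distinct numbers
$\lambda\ne0,q$. Send the $r$ generators from $\sA_1$ to the sums of the $r$ groups. By the
Vandermonde determinant, a group of size $p$ gives a block $L_p$. If $s>0$ then $u=0$, so
in all cases every block has index greater than $u$. Now (P1) gives the claim, and by (P2)
we get $\Hom(\cK_1,\cK')=0$ for generic $Y$.

For $\tilde Y\in\mathcal E$, let $\Phi(\tilde Y)$ consist of the restriction to $K$ and the
reduction modulo $W$ of $\tilde Y^2-qt\tilde Y$. Then $\Phi$ vanishes on $\Y$ and on $\cL$.
Let $H$ lie in the kernel of the differential of $\Phi$ at $Y$, so that $ZH+HY$ vanishes
on $K$ and maps $N$ into $W$. Let $H_V,H_W$ be the maps induced by $H$ on $V,W$. Then
\begin{equation}\label{morph}
H_Wt=qtH_V,\qquad H_WY=(qt-Y)H_V.
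\end{equation}
Since $ZHN\subseteq ZK\subseteq W$, we have $HYN\subseteq W$, and so $HU\subseteq W$. Also
$HtN\subseteq tK=W$. Thus $H_VV_0=0$ and $H_WW_0=0$, and $(H_V,H_W)$ defines a morphism
$\cK_1\to\cK'$. This morphism is zero, which means $H\in\cL$. By the implicit function
theorem, $\Phi^{-1}(0)$ coincides with $\cL$ near $Y$.

Hence a component containing $\Y_\tau$ lies in $\cL$. Let $Y'$ be a generic point of it,
and mark its invariants by primes. By (\ref{inL}) and semicontinuity, $d'=d$ and
$W\subseteq U_{Y'}$. Therefore
\[ \gamma_2'\le\dim tN/(t^2N+W)=k,\qquad \beta'=\rk tY'\ge\rk tY=k. \]
So $\delta_2'\le0$, and $\delta_1'\ge h$ by (\ref{sum}). By (\ref{stratum}) the component
has dimension at most $\dim\Y_\tau$, and it equals $\overline{\Y_\tau}$.

\medskip\noindent\emph{Case 2: (\ref{star2}) fails.}
Counting unknowns and equations gives
\[ \dim\Hom(\cK_1,L_u)\ge j-(u-1)r\ge1,\qquad
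\dim\Hom(L_u,\cK)\ge(u+1)r-j-2b\ge1. \]
The two middle terms add up to $2h\ge4$, so one of the spaces has dimension at least two.
Since $\End L_u=\C$, there are nonzero morphisms $\xi:\cK_1\to L_u$ and $\zeta:L_u\to\cK$
with $\xi\pi\zeta=0$. By (P1) and (P3), $\xi$ is onto. Let $L_u'$ be obtained from $L_u$ as
$\cK'$ is from $\cK$, and let $\iota:L_u\to L_u'$ be an isomorphism. Then
$(H_V,H_W)=\zeta\iota\xi\pi$ satisfies (\ref{morph}), vanishes on $(V_0,W_0)$, is nonzero,
and has square zero. As $tV=W$, we have $H_V\ne0$.

Let $N_1$ be the sum of the summands $\sA_1,\sB_2$, and let $N_2=\C[t]P+YP+tU$. The space
$N_2$ is invariant under $t$ and $Y$. The sum $N_1+N_2$ contains $W$, hence $U$, and hence
equals $N$. It is direct, because
\[ \dim N_2\le\dim\C[t]P+k+c_2=\dim N-\dim N_1. \]
Identify $V$ with a complement of $W$ in $K$ spanned by vectors of $N_1$ and of
$K\cap N_2$. Then $K\cap N_2=V_0\oplus W_0$. So we may define $H$ to be $H_V\oplus H_W$ on
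$K$ and zero on $N_2$. By (\ref{morph}), $H$ is $q$-linear and $ZH+HY=0$. Also $H^2=0$.
Thus the line $Y+\varepsilon H$ lies in $\Y$ and leaves $\cL$. Such a line passes through a
generic point of $\Y_\tau$, so $\overline{\Y_\tau}$ is not a component.
\end{proof}

\begin{lemma}\label{dual}
The dual of a component of kind $(\mathrm E_+)$ is of kind $(\mathrm E_+)$ if $\mu=0$. If
$\mu>0$, it is of kind $(\mathrm E_-)$ with the same $h$ and $\mu$.
\end{lemma}

\begin{proof}
Here $c_2=a_2+b$ and $\mu=b+b_2$. In the proof of Lemma \ref{ranks}(iii), the columns from
$\sA_1,\sB_2$ span $U_0/tU$, and the columns from $\sA_2$ raise the rank by $a_2$. So
$\rho_3=\beta+b_1+b_2+b+a_2=d$, and $\rho_3+\rho_4\le2d<\ell$.

Next, $\ker t/U_0$ has the basis $x$ (from $\sA_1$), $tx$ (from $\sA_2$) and $y$ (from
$\sS_i$). These can be sent to arbitrary vectors of $U_0$, to arbitrary vectors of $tU$, and
to $qtv$, respectively. Since $a_2\le c_2$,
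\[ \eta=\min\{a_1+a_2+s,\ \dim U_0\}-(b_1+c_2+s)=\min\{h,\mu\}. \]

Lemma \ref{defect} applies to the dual component, whose invariants we mark by stars. We
have just seen that kind $(\mathrm E_+)$ implies $\eta\ge0$. Since $\eta^*=-\eta$, the dual
is of kind $(\mathrm E_+)$ if $\mu=0$, and it satisfies (\ref{other}) if $\mu>0$. In the
latter case $d^*=\rho_3=d$ gives $\delta_1^*+\delta_2^*=h$, and equality of dimensions gives
$(\delta_1^*)^2+(\delta_2^*)^2=h^2$. As $\delta_1^*=-b^*\le0$, we get $b^*=\delta_1^*=0$ and
$\delta_2^*=h$. This is $(\mathrm E_-)$. Finally, $\mu=m_2-2\kappa_2$ is preserved by
duality.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $A$ be a complex square matrix and let $q\ne0,1$. Under the isomorphism of Proposition
\ref{red}, the irreducible components of $\mathcal S_q(A)$ are the pairwise distinct sets
$\C^{\nu_1^2}\times\overline{\Y_\tau}$, where $\tau$ runs through the nonnegative integer
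solutions of (\ref{types}) that have $\chi=0$ and satisfy one of the following:
\begin{enumerate}
\item[(i)] $\tau$ is of kind $(\mathrm H)$;
\item[(ii)] $\tau$ is of kind $(\mathrm E_+)$ or $(\mathrm E_-)$, and (\ref{star}) holds.
\end{enumerate}
The component of type $\tau$ has dimension
\[ \nu_1^2+\tfrac12(\nu_2^2+\nu_3^2+\nu_4^2-\delta_1^2-\delta_2^2). \]
\end{theorem}

\begin{proof}
Lemma \ref{hex} accounts for (i). For any other component, either it or its dual has
$\rho_1+\rho_2<\ell$. By Lemma \ref{defect}, that one is of kind $(\mathrm E_+)$ or
satisfies (\ref{other}). In the second case its dual has $\rho_1+\rho_2<\ell$ and $\eta>0$,
and so is of kind $(\mathrm E_+)$. Thus the remaining components are those of kind
$(\mathrm E_+)$ and the duals of those of kind $(\mathrm E_+)$ for $q^{-1}$. By Lemma
\ref{cross}, Proposition \ref{plus} and Lemma \ref{dual}, they all appear in (ii). By
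Proposition \ref{plus}, all the listed types of kind $(\mathrm E_+)$ occur.

Now let $\tau$ be noncrossing of kind $(\mathrm E_-)$ and satisfy (\ref{star}). Then
\[ m_1=2a_1+k+h,\qquad m_2=2c_2+\mu,\qquad\mu=g+h+b_2>0,\qquad k=g+s. \]
From $b_2s=s_3w=0$ we get $g=\min\{k,\mu-h\}$ and $c_3=\min\{g,m_3\}$. So $\tau$ is
determined by $h$ and $\mu$. There is a noncrossing type of kind $(\mathrm E_+)$ with the
same $h$ and $\mu$, determined by
\[ b_1^+=a_1,\qquad a_2^+=c_2,\qquad b^+=\min\{k,\mu\},\qquad s_3^+=\min\{k-b^+,m_3\}. \]
By Proposition \ref{plus} it is the type of a component for $q^{-1}$. By Lemma \ref{dual}
the dual of this component has type $\tau$. The dimensions follow from (\ref{stratum}).
\end{proof}

\begin{corollary}
For $q\ne0,1$, the dimension of $\mathcal S_q(A)$ is given by (\ref{dim}).
\end{corollary}

\begin{proof}
Put $\Delta=2\nu_5-\nu_2=m_4-m_1-m_2-m_3$. Every type has
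\[ \delta_2\ge b_4-c_2-c_3=m_4-s_4-(w+c_2)-c_3\ge\Delta, \]
which gives the upper bound. Dimensions are integers, so by Lemma \ref{cross} it is enough
to find an admissible type with $\delta_1^2+\delta_2^2\le\max\{0,\Delta\}^2+1$. Sums of
admissible types are admissible. The types
\[ \sS_4,\quad\sB_4\sC_3,\quad\sT\sC_2\sB_4,\quad\sT\sB_1,\quad
\sB_2,\quad\sA_1\sB_1,\quad\sS_3,\quad\sB_3\sC_3 \]
are admissible with $\delta_1=\delta_2=0$. Their chain lengths are $(4,1)$, $(4,3)$,
$(4,4,2,2)$, $(4,2,1)$, $(2)$, $(1,1)$, $(3,1)$ and $(3,3)$.

Match as many chains of length $4$ as possible with shorter chains, and use these types. If
$\Delta\ge0$, what remains is covered by $\Delta$ copies of $\sB_4$ and at most one $\sT$.
If $\Delta<0$, there remain at most one pair $(4,2)$ and at most one chain of odd length.
If both remain, we regroup them as $(4,2,1)$ or as $(4,3),(2)$. Otherwise at most one
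summand $\sT$, $\sA_1$ or $\sB_3$ is needed. In each case the required inequality holds.
\end{proof}

\section{Numerical Examples}

We write $J_i$ for the nilpotent Jordan block of size $i$.

\begin{example}
Let $A=J_4$. Then $N$ is one chain of length $3$, and there are two components, of types
$\sB_3$ and $\sC_3$. For $q=-1$ they are the planes
\[ X=\begin{bmatrix}0&c&y&x\\0&0&-c&-y\\0&0&0&c\\0&0&0&0\end{bmatrix},
\qquad x,y\in\C, \]
with $c=0$ and $c=-1$. The plane $c=-1$ has to be added to \cite[Theorem 3.2]{azdh} for
$n=4$. The proof there excludes it by means of a $(2,5)$ entry, which exists only for
$n\ge5$.
\end{example}

\begin{example}
Let $A=\operatorname{diag}(J_3,J_4)$. Then $m_2=m_3=1$ and there are six types. The four
that satisfy Theorem \ref{main} are $\sB_2\sB_3$, $\sB_2\sC_3$, $\sC_2\sB_3$ and
$\sA_2\sC_3$. Each gives a component of dimension $4+\frac12(4+4+1-1)=8$. This agrees with
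the four families computed for $q=-1$ in \cite[Example 4.2]{azdh}.
\end{example}

\begin{example}
Let $A$ consist of four blocks $J_2$, $m$ blocks $J_3$ and two blocks $J_5$. Then $m_1=4$,
$m_2=m$ and $k=2$. For a type of kind $(\mathrm E_\pm)$ the number $m_1-k-h$ is even and
nonnegative, so $h=2$. Condition (\ref{star}) becomes $\mu\equiv2\pmod4$, where
$0\le\mu\le m$ and $\mu\equiv m\pmod 2$. For odd $m$, all components are therefore of kind
(H). For even $m$ there are $2\lfloor(m+2)/4\rfloor$ further components, each of dimension
$\dim\mathcal S_q(A)-2$.
\end{example}

\section{Conclusions}

For every complex square matrix $A$ and every $q\ne0,1$, we have parametrized the solutions
of (\ref{yb}) with $XA=qAX$ and determined their irreducible components and dimensions. The
choice $q=-1$ gives the anti-commuting solutions, with no quadratic system left to solve.

The hypothesis $q\ne1$ yields $XA^3=0$, and this is what leaves only finitely many types of
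frames. For $q=1$ the equation still becomes linear once the range of the restricted
solution is fixed, but that range need not be annihilated by $A^2$. The components of the
variety of commuting solutions are not determined here.

\begin{thebibliography}{99}
\bibitem{azdh} M. A. A. Abdalrahman, H. Zhu, J. Ding, and Q. Huang, Anti-commuting solutions
of the Yang-Baxter-like matrix equation, arXiv:2511.05088 (2025).
\bibitem{bhw} D. Beers, R. Hunter, and E. Walker, Finite valuated $p$-groups, in
\emph{Abelian Group Theory}, Lecture Notes in Math. 1006, Springer, 1983, pp. 471--507.
\bibitem{cl} X. Chen and M. Lu, Varieties of modules over the quantum plane,
arXiv:1910.02198.
\bibitem{cw} X. Chen and W. Wang, Anti-commuting varieties, arXiv:1805.00378.
\bibitem{de} J. Demmel and A. Edelman, The dimension of matrices (matrix pencils) with given
Jordan (Kronecker) canonical forms, Linear Algebra Appl. 230 (1995), pp. 61--87.
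\bibitem{dr} J. Ding and N. Rhee, Spectral solutions of the Yang-Baxter matrix equation,
J. Math. Anal. Appl. 402 (2013), pp. 567--573.
\bibitem{ddd} B. D. Djordjevi\'c, N. \v C. Din\v ci\'c, and M. Djuri\'c, Commutator-based
solutions to $AXA=XAX$ when $A^n=tA^2$, arXiv:2607.09720 (2026).
\bibitem{dd} Q. Dong and J. Ding, All commuting solutions of a quadratic matrix equation for
general matrices, J. Nonlinear Model. Anal. 2 (2020), pp. 111--123.
\bibitem{ddh} Q. Dong, J. Ding, and Q. Huang, Commuting solutions of a quadratic matrix
equation for nilpotent matrices, Algebra Colloq. 25 (2018), pp. 31--44.
\bibitem{gant} F. R. Gantmacher, \emph{The Theory of Matrices}, Vol. 2, Chelsea, 1959,
Chapter XII.
\bibitem{ks} J. Kosakowska and M. Schmidmeier, Operations on arc diagrams and degenerations
for invariant subspaces of linear operators, Trans. Amer. Math. Soc. 367 (2015),
pp. 5475--5505; numbering as in arXiv:1202.2813.
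\bibitem{sch} J. Schr\"oer, Varieties of pairs of nilpotent matrices annihilating each
other, Comment. Math. Helv. 79 (2004), pp. 396--426.
\bibitem{swj} D. Shen, M. Wei, and Z. Jia, On commuting solutions of the Yang-Baxter-like
matrix equation, J. Math. Anal. Appl. 462 (2018), pp. 665--696.
\end{thebibliography}

\end{document}
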